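\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\title{\textbf{A rank condition for arbitrarily fast local tracking\\ under arbitrary reference input}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} A leader and a follower obey the same analytic control-affine dynamics. The leader's state and input lie in a compact subanalytic set, with a convex set of inputs at each state. Its input is otherwise arbitrary, and its future is unknown. We prove a necessary and sufficient Lie bracket condition for the follower to reduce every small tracking error by any prescribed factor in any prescribed time, with an input correction bounded by a multiple of the initial error. The condition is Kalman's test with an intersection over the leader's inputs, and no constant rank assumption is needed. When it holds, a memoryless feedback suffices, and a time-invariant feedback gives any prescribed local exponential rate. Controllability of the linearization along every reference is necessary but not sufficient. It is sufficient for systems with $d$ velocity constraints and $r$ input integrators whenever $d\le 2r+1$, and this bound is sharp. It is also sufficient for all two-input nonholonomic robots with second order dynamics. The feedback extends to local consensus tracking over directed acyclic graphs.

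\section{Introduction}

In leader-follower control, the follower usually learns the motion of the leader only as it happens. One controller must therefore serve all the inputs that the leader might choose. For nonholonomic mobile robots, most designs restrict these inputs by an excitation condition, as in \cite{Jiang}. He and Geng \cite{He} asked for tracking under arbitrary reference input. They worked with second order dynamics, observing that forces and torques may jump while velocities may not, and they passed to networks through convex combinations of parent robots.

Several general tools are available. For a single reference known in advance, uniform controllability of the linearization gives any exponential rate \cite{Ikeda,Walsh}. Tracking can be reduced to regulation for feedback linearizable systems \cite{JR} and for fully actuated mechanical systems on homogeneous spaces \cite{Welde}. A control contraction metric guarantees exponential tracking of all trajectories \cite{MS}, and partial converses are given in \cite{Yi}. On the negative side, Liz\'arraga \cite{Liz} showed that many nonholonomic systems have no continuous feedback that stabilizes all their trajectories, although practical stabilization remains possible \cite{Morin}. These results leave three questions open.

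Firstly, which systems can track all their references as fast as desired? For linear systems the answer is Kalman's rank condition. For nonlinear systems, contraction criteria require a search for an unknown metric.

Secondly, what is lost by not knowing the future? The gains in \cite{Ikeda,Walsh} are computed from the future of the reference. The rank test of \cite{SM} uses derivatives of the reference input, which an arbitrary input does not have.

Thirdly, does the passage from kinematics to dynamics change what is achievable?

We answer these questions for local tracking with an input correction bounded linearly by the initial error. The dynamics are analytic and control-affine, and the leader obeys compact subanalytic constraints that are convex in the input. There are three contributions.

\begin{itemize}
\item Write the dynamics as $\dot x=F_u(x)=f(x)+G(x)u$. Arbitrarily fast tracking by a causal controller is possible if and only if the sequence
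\[
N_1=\operatorname{im}G,\qquad N_{k+1}=\bigcap_u\big(N_k+[F_u,N_k]\big)
\]
reaches the whole space on each of finitely many strata. The intersection is over the leader's inputs tangent to the stratum. Necessity holds for controllers with arbitrary memory and discontinuities, while sufficiency is achieved by a memoryless Lipschitz feedback (Theorem~\ref{th1}).
\item With $d$ velocity constraints and $r$ input integrators, this condition is equivalent to controllability of the linearization along every reference if $d\le2r+1$. The equivalence can fail when $d=2r+2$. It holds for two-input second order robots of any dimension (Theorem~\ref{th2}).
\item The same feedback gives local consensus tracking at any prescribed exponential rate over every directed acyclic graph whose only root is the leader (Theorem~\ref{th3}).
\end{itemize}

To our knowledge, the rank condition and the threshold $2r+1$ are new. The proofs use several known ideas. Lyapunov inequalities on covectors appear in \cite{MS}, conjugate convex Lyapunov functions in \cite{Goebel}, and the duality between such inequalities and measures in \cite{Vinter}. Our gain does not depend on the reference input, in line with the equivalence of gain scheduling and robust feedback in \cite{Blanchini}. The closest algebraic criteria that we know concern the approximate controllability of linear systems with Markov switching \cite{Goreac}. The network architecture is that of \cite{He}, but no result of that paper is used.

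Section 2 defines the rank condition and the tracking problem. Section 3 proves the three theorems. Section 4 gives examples, including the one that proves sharpness, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

The main symbols are listed in Table~\ref{tab}. Covectors are written as rows.

\begin{table}[h]\small\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}\hline
Symbol & Description\\\hline
$(x_0,u_0)$, $(x_1,u_1)$ & State and input of the leader and of the follower\\
$e$, $w$ & Tracking error $x_1-x_0$ and input correction $u_1-u_0$\\
$\cK$, $K$ & Allowed state-input pairs and allowed states of the leader\\
$U(x)$, $U_S(x)$ & Allowed inputs at $x$, and those tangent to a submanifold $S$\\
$A(x,u)$ & Jacobian $\partial F_u/\partial x$\\
$N^\perp$ & Covectors that annihilate the subspace $N$\\\hline
\end{tabular}
\end{table}

\subsection{Dynamics of the system}

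The leader and the follower both satisfy
\begin{equation}\label{sys}
\dot x=F_u(x)=f(x)+G(x)u,\qquad u\in\R^m,
\end{equation}
where $f$ and $G$ are real analytic on an open set $\mathcal X\subset\R^n$. Throughout the paper, $\cK\subset\mathcal X\times\R^m$ is a compact subanalytic set whose sections $U(x)=\{u:(x,u)\in\cK\}$ are convex, and $K$ is its projection to $\mathcal X$. A compact set given by finitely many analytic equations and inequalities is subanalytic. The follower is not confined to $\cK$.

\begin{definition}
A \emph{reference} is a solution $(x_0,u_0)$ of \eqref{sys} on an interval of positive length, with $u_0$ measurable and $(x_0(t),u_0(t))\in\cK$ almost everywhere. It is \emph{singular} if some nonzero solution of $\dot p=-pA(x_0,u_0)$ satisfies $pG(x_0)\equiv0$, that is, if its linearization is not controllable on that interval.
\end{definition}

Every subarc of a reference is a reference. For small $e$, uniformly over all references,
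\begin{equation}\label{err}
\dot e=A(x_0,u_0)e+G(x_0)w+\rho,\qquad |\rho|\le c\,|e|\,(|e|+|w|).
\end{equation}

\subsection{The rank condition}

We call globally subanalytic sets and maps \emph{definable}. They include compact subanalytic sets and the restrictions of analytic maps to such sets. Anything described from definable data by a first order formula, such as a derivative or a tangent space, is again definable. We use the following standard facts.

\begin{lemma}[\cite{DM}]\label{omin}
(i) A definable set has finitely many connected components, all definable. (ii) A definable family of nonempty sets has a definable selection. (iii) A definable map on a nonempty set $Z$ is analytic on some nonempty definable analytic submanifold $S\subset Z$ that is open in $Z$ and satisfies $\dim(Z\setminus S)<\dim Z$.
\end{lemma}

For a submanifold $S\subset K$ and $x\in S$, define the convex set
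\[
U_S(x)=\{u\in U(x):F_u(x)\in T_xS\}.
\]
For a smooth map $Y:S\to\R^n$ and $u\in U_S(x)$, the bracket
\[
[F_u,Y](x)=DY(x)F_u(x)-A(x,u)Y(x)
\]
is well defined. The input is always held constant inside a bracket. If $N$ is a smooth subbundle of $S\times\R^n$, then $N+[F_u,N]$ denotes the span of $N$ and the brackets with its local sections. It suffices to use sections that span $N$. Put $N_0=0$ and
\begin{equation}\label{rec}
N_1(x)=\operatorname{im}G(x),\qquad
N_{k+1}(x)=\bigcap_{u\in U_S(x)}\big(N_k+[F_u,N_k]\big)(x),\quad k\ge1,
\end{equation}
where an intersection over the empty set is $\R^n$.

We call $S$ \emph{regular} if it is a connected definable analytic submanifold on which $N_1,\dots,N_{n+1}$ are, successively, analytic subbundles. The sequence \eqref{rec} then increases until two terms agree and is constant afterwards, so its limit is $N_{n+1}$.

\begin{lemma}\label{strat}
There is a partition $K=S_1\cup\dots\cup S_L$ into regular submanifolds such that each $S_i$ is open in $S_i\cup\dots\cup S_L$.
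\end{lemma}

\begin{proof}
Represent subspaces by their orthogonal projections. Start with $Z=K$ and apply Lemma~\ref{omin}(iii) to $N_1$. On the resulting manifold $S$, the map $N_2$ is defined and definable, so we may shrink $S$ until $N_2$ is analytic. Passing to an open subset changes neither the tangent spaces nor the $N_k$. After $n+1$ steps, the components of $S$ are regular and open in $Z$. The set $Z\setminus S$ is compact and has lower dimension, and we repeat the construction on it.
\end{proof}

Fix such a partition and call its members strata.

\begin{definition}
The \emph{rank condition} holds if $N_{n+1}=\R^n$ on every stratum.
\end{definition}

Theorem~\ref{th1} will show that this does not depend on the partition.

\subsection{Problem Formulation}

A \emph{causal controller} on $[0,T]$ assigns an input $u_1\in L^\infty([0,T];\R^m)$ to each reference on $[0,T]$ and each initial state $x_1(0)$. For the same $x_1(0)$, references that agree on $[0,t]$ must give inputs that agree almost everywhere on $[0,t]$. No other restriction is imposed.

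\begin{definition}
\emph{Rapid tracking} is possible if for all $T>0$ and $\sigma\in(0,1)$ there are a causal controller and constants $C,\delta>0$ such that
\begin{equation}\label{goal}
|e(T)|\le\sigma|e(0)|,\qquad \|w\|_\infty\le C|e(0)|
\end{equation}
for every reference on $[0,T]$ and every $|e(0)|\le\delta$.
\end{definition}

The problem is to decide when rapid tracking is possible and to achieve it by feedback.

\section{Control Strategy Design}

We treat one follower first, then the effect of input integrators, and finally networks.

\subsection{Single Follower Tracking}

\emph{1) Evasion by the leader}
\vspace{1ex}

If the rank condition fails, there are several components of the error, any one of which the leader can shield from the follower by a suitable input.

\begin{lemma}\label{basis}
Suppose that $N=N_{n+1}$ has codimension $l\ge1$ on a stratum $S$. On some nonempty open set $S'\subset S$ there are an analytic basis $p^1,\dots,p^l$ of $N^\perp$ and analytic inputs $u^j(x)\in U_S(x)$ such that
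\begin{equation}\label{shield}
p^j[F_{u^j},N]=0,\qquad j=1,\dots,l.
\end{equation}
\end{lemma}

\begin{proof}
We have $N=\bigcap_u(N+[F_u,N])$. Hence $N^\perp(x)$ is spanned by the subspaces $(N+[F_u,N])^\perp(x)$ with $u\in U_S(x)$, and a basis can be chosen from their union. Now apply Lemma~\ref{omin}(ii) and (iii).
\end{proof}

\begin{lemma}\label{nec}
If the rank condition fails, rapid tracking is impossible.
\end{lemma}

\begin{proof}
Take the data of Lemma~\ref{basis}. The fields $X_j(x)=F_{u^j(x)}(x)$ are tangent to $S'$. Fix $x^*\in S'$ and a compact neighbourhood $Q$ of $x^*$ in $S'$. Choose $T$ so small that all curves from $x^*$ obtained by switching among the $X_j$ remain in $Q$ on $[0,T]$. All these curves are references.

For a section $Y$ of $N$, differentiate $p^jY=0$ along $X_j$ and use \eqref{shield}. This gives $(Dp^jX_j+p^jA(x,u^j))Y=0$. Therefore
\begin{equation}\label{span}
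Dp^jX_j+p^jA(x,u^j)=\sum_i c_{ji}(x)p^i
\end{equation}
with continuous coefficients. Put $z_i=p^i(x_0)e$ and $\|z\|=\max_i|z_i|$. Choose $c_0,c_1$ such that $\sum_i|c_{ji}|\le c_0$ and $\|z\|\le c_1|e|$ on $Q$. Choose a unit vector $e^*$ with $c_2=\max_i|p^i(x^*)e^*|>0$.

Suppose that a controller satisfies \eqref{goal}. Let $x_0(0)=x^*$ and $e(0)=\varepsilon e^*$. By Gronwall's inequality, $e=O(\varepsilon)$ and $\rho=O(\varepsilon^2)$, uniformly over all references on $[0,T]$.

Divide $[0,T]$ into equal steps of length $h$. At the start of each step, the leader picks $j$ with $|z_j|=\|z\|$ and follows $X_j$ during that step. By causality, the follower's state at the start of a step does not depend on how the reference is continued. So this rule defines a reference.

Since $p^iG=0$, equations \eqref{err} and \eqref{span} give, during such a step,
\[
\dot z_i=O(\varepsilon)\ \text{ for all } i,\qquad |\dot z_j|\le c_0\|z\|+O(\varepsilon^2).
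\]
If the step starts at time $t$, it follows that
\begin{equation}\label{step}
\|z(t+h)\|\ge|z_j(t+h)|\ge(1-c_0h)\|z(t)\|-O(h^2\varepsilon+h\varepsilon^2).
\end{equation}
Iterating and dividing by $\varepsilon$, we obtain $c_1\sigma\ge(1-c_0h)^{T/h}c_2-O(h+\varepsilon)$. Letting $h,\varepsilon\to0$ gives $\sigma\ge(c_2/c_1)\exp(-c_0T)$. This positive bound does not depend on the controller.
\end{proof}

\emph{2) Design of the feedback}
\vspace{1ex}

Let $\cP$ be the convex cone of functions $\Psi(t,x,p)\ge0$ on $[0,T]\times\mathcal X\times\R^n$ that are smooth for $p\ne0$, and are convex and positively homogeneous of degree two in $p$. Define
\[
\cL\Psi=\partial_t\Psi+\partial_x\Psi\,F_u(x)-pA(x,u)\,\partial_p\Psi .
\]
This is the derivative along the adjoint system, and it is affine in $u$. We seek $\Psi\in\cP$ with $\cL\Psi>0$ on the compact set
\[
\Sigma=\{(t,x,u,p):t\in[0,T],\ (x,u)\in\cK,\ |p|=1,\ pG(x)=0\}.
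\]
The obstruction to such an inequality is a measure on $\Sigma$. The next lemma shows that the rank condition excludes it.

\begin{lemma}\label{meas}
Assume the rank condition. Let $\lambda\ge0$, and let $\mu$ be a finite nonnegative Borel measure on $\Sigma$ such that
\begin{equation}\label{ineq}
\int(\cL\Psi-2\lambda\Psi)\,d\mu\le0
\end{equation}
for all $\Psi\in\cP$ that vanish near $t=0$ and $t=T$. Then $\mu(\{0<t<T\})=0$.
\end{lemma}

\begin{proof}
Restrict $\mu$ to $0<t<T$, and let $\nu$ be its marginal in $(t,x,p)$. Let $\bar u(t,x,p)$ be the conditional mean of $u$. It lies in $U(x)$ almost everywhere, by convexity. Since $\cL$ is affine in $u$, we may replace $\mu$ by $\nu$ and $u$ by $\bar u$ in \eqref{ineq}.

Suppose that $\nu\ne0$, and let $S$ be the first stratum over which $\nu$ has positive mass. By Lemma~\ref{strat}, $S$ is covered by countably many small open sets $O\subset\mathcal X$ that meet no later stratum. Over each of them, $x\in S$ holds $\nu$-almost everywhere. Fix one such $O$. Below, $\varphi(t,x)\ge0$ is any smooth function with compact support in $(0,T)\times O$.

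\emph{Step 1: $\bar u\in U_S(x)$ almost everywhere over $O$.} Let $H$ be a smooth function on $O$ that vanishes on $S$. Let $\psi(p)$ be positively homogeneous of degree two and smooth for $p\ne0$. Its Hessian is bounded. Hence there is $R$ such that, for all $\varepsilon>0$,
\[
\Psi=\varepsilon\varphi(t,x)\Big(R|p|^2\pm\psi(p)\sin\fr{H(x)}{\varepsilon}\Big)
\]
belongs to $\cP$. Where $H=0$, we have $\Psi=O(\varepsilon)$ and $\cL\Psi=\pm\varphi\psi\,DH\,F_u+O(\varepsilon)$. Letting $\varepsilon\to0$ in \eqref{ineq} with both signs yields
\[
\int\varphi\,\psi\,DH\,F_{\bar u}\,d\nu=0.
\]
As $\varphi$ and $\psi$ are arbitrary, $DH\,F_{\bar u}=0$ almost everywhere. Apply this to local defining functions of $S$.

\emph{Step 2: $p\in N_k^\perp(x)$ almost everywhere over $O$, for every $k$.} For $k=1$ this is part of the definition of $\Sigma$. Assume it for $k$. Since $O$ is small, it carries a smooth frame $Y_1,\dots,Y_n$ whose first $l$ members span $N_k$ on $S\cap O$. Use the linear coordinates
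\[
a=(pY_1,\dots,pY_l),\qquad b=(pY_{l+1},\dots,pY_n).
\]
Almost everywhere, $a=0$ and $b\ne0$. Fix $i\le l$ and a function $\chi(a,b)$ that is positively homogeneous of degree one and smooth off the origin. For large $R$, the functions
\[
Q_\pm(a,b)=R(|a|^2+|b|^2)\pm a_i\chi(a,b)
\]
are convex and nonnegative. Linear substitutions preserve both properties, so
\[
\Psi=\varepsilon\varphi(t,x)\,Q_\pm(a/\varepsilon,b)
\]
belongs to $\cP$. Where $a=0$, we have $\Psi=O(\varepsilon)$ and
\[
\cL\Psi=\pm\varphi\,\chi(0,b)\,\cL a_i+O(\varepsilon),\qquad \cL a_i=p[F_u,Y_i].
\]
As in Step 1, we conclude that $p[F_{\bar u},Y_i]=0$ almost everywhere. Thus $p$ annihilates $N_k+[F_{\bar u},N_k]$. This space contains $N_{k+1}$, because $\bar u\in U_S(x)$. The induction is complete.

Finally, $N_{n+1}=\R^n$ forces $p=0$ almost everywhere over $S$, which contradicts $|p|=1$.
\end{proof}

\begin{lemma}\label{dual}
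Assume the rank condition.
\begin{enumerate}
\item[(i)] For all $T,\sigma>0$ there is $\Psi\in\cP$ such that $\cL\Psi>0$ on $\Sigma$, and $\Psi(0,x,p)>\sigma^{-2}$ and $\Psi(T,x,p)<1$ for $x\in K$, $|p|=1$.
\item[(ii)] For every $\lambda>0$ there is a time-independent $\Psi\in\cP$ such that $\cL\Psi>2\lambda\Psi$ on $\Sigma$.
\end{enumerate}
In both cases, $\partial_p^2\Psi$ can be taken positive definite for $p\ne0$.
\end{lemma}

\begin{proof}
(i) Let $\Gamma=K\times\{|p|=1\}$. The triples
\[
\big(\cL\Psi,\ \Psi(0,\cdot)-\sigma^{-2},\ 1-\Psi(T,\cdot)\big),\qquad\Psi\in\cP,
\]
form a convex subset of $C(\Sigma)\times C(\Gamma)\times C(\Gamma)$. Suppose that it contains no strictly positive triple. By the Hahn--Banach and Riesz theorems, there are nonnegative measures $\mu,\nu_0,\nu_T$, not all zero, whose pairing with each of these triples is nonpositive. Taking $\Psi=0$, and then scaling $\Psi$ to infinity, gives
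\begin{equation}\label{sep}
\nu_T(\Gamma)\le\sigma^{-2}\nu_0(\Gamma),\qquad
\int\cL\Psi\,d\mu+\int\Psi(0,\cdot)\,d\nu_0\le\int\Psi(T,\cdot)\,d\nu_T .
\end{equation}
By Lemma~\ref{meas}, $\mu$ is carried by $t\in\{0,T\}$.

Now insert $\Psi=\gamma(t)|p|^2$ with $\gamma\ge0$. Taking $\gamma(0)=\gamma(T)=1$ and $\gamma'(0)=\gamma'(T)$ arbitrarily large shows that $\mu=0$. Taking $\gamma=T-t$ then shows that $\nu_0=0$. The first inequality in \eqref{sep} gives $\nu_T=0$, a contradiction.

(ii) Otherwise the same separation argument gives a nonzero measure $\mu_0\ge0$ in the variables $(x,u,p)$ that satisfies \eqref{ineq} for all time-independent $\Psi\in\cP$. If $\Psi$ vanishes near $0$ and $T$, then $\int_0^T\partial_t\Psi\,dt=0$. Hence $dt\otimes\mu_0$ contradicts Lemma~\ref{meas}.

Adding a small positive multiple of $|p|^2$ preserves all the strict inequalities and gives the last assertion.
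\end{proof}

For $\Psi$ as in Lemma~\ref{dual}, define its Legendre transform and the feedback
\begin{equation}\label{fb}
V(t,x,e)=\max_p\big(pe-\Psi(t,x,p)\big),\qquad
\Phi(t,x,e)=-\kappa\,\big(\partial_eV(t,x,e)\,G(x)\big)^{\top},
\end{equation}
where $\kappa>0$ is a gain. Both are smooth for $e\ne0$. The map $\Phi$ is positively homogeneous of degree one in $e$, and hence Lipschitz in $e$.

\begin{theorem}[Single Follower Tracking]\label{th1}
For the analytic system \eqref{sys} and a compact subanalytic set $\cK$ with convex sections $U(x)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Rapid tracking is possible.
\item[(b)] Rapid tracking is achieved by memoryless feedbacks $u_1=u_0+\Phi(t,x_0,e)$ of the form \eqref{fb}.
\item[(c)] The rank condition holds.
\end{enumerate}
Under these conditions, for every $\lambda>0$ there are a time-invariant feedback $u_1=u_0+\Phi(x_0,e)$ and constants $C,\delta>0$ such that
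\begin{equation}\label{exp}
|e(t)|+|w(t)|\le C\exp(-\lambda t)\,|e(0)|
\end{equation}
along every reference starting at $t=0$, of finite or infinite duration, whenever $|e(0)|\le\delta$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{nec}. Assume (c), and take $\Psi$ from either part of Lemma~\ref{dual}, with $\lambda=0$ in part (i). By compactness there are $\kappa,\eta>0$ such that
\[
\cL\Psi+\kappa|pG|^2\ge2\lambda\Psi+\eta|p|^2\qquad\text{for all }t,\ (x,u)\in\cK\text{ and }p.
\]
Put $p=\partial_eV(t,x_0,e)$. The Legendre identities and homogeneity give
\[
e=\partial_p\Psi,\qquad V=\Psi,\qquad\partial_tV=-\partial_t\Psi,\qquad\partial_xV=-\partial_x\Psi.
\]
Moreover, $V$, $|p|^2$ and $|e|^2$ are uniformly comparable. With $w=\Phi$, equation \eqref{err} yields
\begin{equation}\label{Vdot}
\dot V=-\cL\Psi-\kappa|pG|^2+p\rho\le-2\lambda V-\eta|p|^2+O(|e|^3).
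\end{equation}
So small sublevel sets of $V$ are invariant, and $\dot V\le-2\lambda V$ on them. In case (ii) this proves \eqref{exp}. In case (i), the boundary conditions on $\Psi$ give
\[
\tfrac14|e(T)|^2\le V|_{t=T}\le V|_{t=0}\le\tfrac14\sigma^2|e(0)|^2,
\]
and the monotonicity of $V$ gives $|w(t)|\le C|e(0)|$. This proves (b).
\end{proof}

\subsection{Tracking at the Dynamic Level}

A singular reference rules out rapid tracking. Along it, \eqref{err} and \eqref{goal} would give $\frac{d}{dt}(pe)=p\rho=O(|e(0)|^2)$, which forces $\sigma\ge|p(0)|/|p(T)|$. We now show that in several important classes there is no other obstruction. Consider
\begin{equation}\label{ext}
\dot q=b_0(q)+\sum_{i=1}^m v_ib_i(q),\qquad v^{(r)}=u,\qquad q\in\R^{m+d},
\end{equation}
where the $b_i$ are analytic and $b_1,\dots,b_m$ are linearly independent at every point. There are $d$ constraints on $\dot q$, and the state is $x=(q,v,\dots,v^{(r-1)})$. The case $r=0$ is the kinematic model. The case $b_0=0$, $r=1$ is the second order model of a nonholonomic robot.

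\begin{lemma}\label{sing}
Let $S$ be a stratum on which $N=N_{n+1}\ne\R^n$. A singular reference exists in each of the following cases.
\begin{enumerate}
\item[(i)] $N$ has codimension one.
\item[(ii)] For some $k\ge1$, we have $\dim N_k-\dim N_{k-1}\le1$, and $[F_u,N_{k-1}]\subset N_k$ for all $x\in S$ and $u\in U_S(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find a smooth input $u(x,p)\in U_S(x)$ with $p[F_u,N]=0$ on a nonempty open subset of the manifold $\{x\in S,\ p\in N^\perp(x)\setminus\{0\}\}$. Indeed, $\frac{d}{dt}(pY)=p[F_u,Y]$ along the field $(F_u,-pA)$. So this field is tangent to the manifold, and its integral curves give singular references.

Take $p^j,u^j$ from Lemma~\ref{basis}. In case (i), use $u=u^1$.

In case (ii), each space $N_k+[F_u,N_k]$ has dimension at most $\dim N_k+1$. If $N_{k+1}\ne N_k$, all these spaces therefore equal $N_{k+1}$, and (ii) holds for $k+1$. Hence we may assume $N_k=N$. Locally write $N=N_{k-1}+\R Y$. Our requirement becomes the single equation $p[F_u,Y]=0$.

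Let $y_j$ be the class of $[F_{u^j},Y]$ modulo $N$. If some $y_j$ vanishes on a nonempty open set, use $u=u^j$. Otherwise all the $y_j$ are nonzero at some point. They are not all parallel there, because $p^jy_j=0$ and the $p^j$ span $N^\perp$. After renumbering, some $p\in N^\perp$ satisfies $py_1>0>py_2$. Near this pair $(x,p)$, use the convex combination
\[
u=\frac{(py_1)\,u^2-(py_2)\,u^1}{py_1-py_2}.\qedhere
\]
\end{proof}

\begin{theorem}[Tracking at the Dynamic Level]\label{th2}
Suppose that \eqref{ext} satisfies one of the following conditions:
\[
\text{(i) } d\le2r+1;\qquad\text{(ii) } b_0=0,\ m=2,\ r\ge1;\qquad\text{(iii) } m=1.
\]
Then, for every $\cK$ as in Theorem~\ref{th1}, rapid tracking is possible if and only if no reference is singular. For every $r\ge0$, this equivalence fails for some polynomial system with $d=2r+2$ and some $\cK$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th1}, it remains to find a singular reference when the rank condition fails on a stratum $S$. Every $U_S(x)$ is then nonempty, since otherwise $N_2$ would have full rank on $S$. In case (iii), apply Lemma~\ref{sing}(ii) with $k=1$.

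For the other cases, let $Y_{0,i}$ be the input fields of \eqref{ext}, and put $Y_{j+1,i}=[F_0,Y_{j,i}]$. Then $Y_{j,i}=\pm\partial/\partial v_i^{(r-1-j)}$ for $j<r$, and $Y_{r,i}=\pm b_i$. By induction, for $1\le l\le r$ the field $Y_{r+l,i}$ has only $q$-components and depends only on $q,v,\dots,v^{(l-1)}$. So $Y_{j,i}$ does not depend on $v^{(r-1)}$ when $j<2r$, and then $[F_u,Y_{j,i}]=Y_{j+1,i}$ for every $u$. Consequently, on $S$,
\[
N_k=\operatorname{span}\{Y_{j,i}:j<k\},\qquad[F_u,N_{k-1}]\subset N_k\qquad(1\le k\le2r+1).
\]
In particular, $N_{r+1}$ has codimension $d$.

In case (ii), $N_{r+2}=N_{r+1}+\R[b_1,b_2]$, so Lemma~\ref{sing}(ii) applies with $k=r+2$.

In case (i), Lemma~\ref{sing}(ii) applies unless each of the $r$ steps from $N_{r+1}$ to $N_{2r+1}$ adds at least two dimensions. In that event $N_{2r+1}$ has codimension at most $d-2r\le1$, and Lemma~\ref{sing}(i) applies.

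The last assertion is proved in Example~\ref{sharp}.
\end{proof}

\subsection{Consensus and Formation Tracking}

Let robots $0,1,\dots,M$ obey \eqref{sys} and be connected by a directed acyclic graph whose only root is the leader $0$. Follower $i$ assigns its parents weights $a_{ij}\ge0$ with sum one. It applies
\begin{equation}\label{net}
u_i=u_{c_i}+\Phi(x_{c_i},\,x_i-x_{c_i}),\qquad x_{c_i}=\sum_ja_{ij}x_j,\qquad u_{c_i}=\sum_ja_{ij}u_j .
\end{equation}

\begin{theorem}[Consensus Tracking]\label{th3}
In the setting of Theorem~\ref{th1}, assume the rank condition, and let $\Phi$ be the time-invariant feedback constructed there for the rate $\lambda$. For every such graph and weights there are $C,\delta>0$ such that, under \eqref{net} and along every reference,
\[
\max_i|x_i(t)-x_0(t)|\le C\exp(-\lambda t)\max_i|x_i(0)-x_0(0)|,
\]
provided the last maximum is at most $\delta$.
\end{theorem}

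\begin{proof}
Let $e_i=x_i-x_{c_i}$ and $E=\max_i|e_i|$. Induction along the graph shows that $E$ is comparable to $\max_i|x_i-x_0|$ and that $u_i-u_0=O(E)$. Write \eqref{err} for robot $i$ and subtract the weighted sum of the same equations for its parents. Since $\Phi(x_{c_i},e_i)=\Phi(x_0,e_i)+O(E^2)$, this gives
\[
\dot e_i=A(x_0,u_0)e_i+G(x_0)\Phi(x_0,e_i)+O(E^2).
\]
Summing the estimates \eqref{Vdot}, we find that $W=\sum_iV(x_0,e_i)$ satisfies $\dot W\le-2\lambda W$ whenever $W$ is small.
\end{proof}

\begin{remark}
Suppose that \eqref{sys} is invariant under translation by constant vectors $\Delta_i$, with $\Delta_0=0$. Position offsets of a mobile robot are an example. Applying \eqref{net} to $x_i-\Delta_i$ then gives local formation tracking with these offsets at the same rate.
\end{remark}

\section{Examples}

\begin{example}[Unicycle]
The robot of \cite{He} is \eqref{ext} with $r=1$, $b_0=0$, $b_1=(\cos\theta,\sin\theta,0)^\top$ and $b_2=(0,0,1)^\top$. Along a singular reference, the $q$-part $p_q$ of the covector is nonzero and annihilates $b_1$ and $b_2$. Hence $p_q[b_1,b_2]\ne0$, and differentiating $p_qb_i=0$ gives $v=0$.

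So rapid tracking is possible exactly when $\cK$ contains no pair with zero velocity and zero input. The leader may spin, reverse and pass through rest. If $\cK$ contains such a pair, the leader can park. The lateral error is then constant to first order, and \eqref{exp} fails for every $\lambda>0$.
\end{example}

\begin{example}[Rolling ball]
A ball rolling on a plane without slipping or spinning satisfies $\dot y=v\in\R^2$ and $\dot R=(v_1E_1+v_2E_2)R$, where $E_1,E_2,E_3$ is a standard basis of $\mathfrak{so}(3)$. Let $\dot v=u$, and work in a coordinate chart. This system is not linearizable even by dynamic feedback \cite{MR}.

Write the $q$-part of a singular covector as $(\pi,\Lambda)\in\R^2\times\R^3$. Then $\pi$ is constant, $(\Lambda_1,\Lambda_2)=-\pi$, and $\dot\Lambda=\pm(v_1,v_2,0)\times\Lambda$. Where $v\ne0$, it follows that $\Lambda_3=0$ and that $v$ is parallel to $\pi\ne0$. Hence no reference is singular if $\det(v,u)>0$ on $\cK$. By Theorems~\ref{th1} and~\ref{th2}, for each rate $\lambda$ one time-invariant feedback locally tracks all these references.
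\end{example}

\begin{example}[Sharpness of the threshold]\label{sharp}
Fix $r\ge0$. With $s,v\in\R$ and $y,\zeta,\omega\in\mathbb C$, consider
\begin{equation}\label{ex}
\dot s=v,\qquad y^{(r+1)}=\omega,\qquad\dot\zeta=\mathrm i\zeta+v\,y^{(r)}+\bar y .
\end{equation}
This polynomial system has three real inputs $(v,\omega)$ and $2r+5$ real states, so $d=2r+2$. Add $r$ integrators to each input, as in \eqref{ext}. Define
\[
\beta_l=\Big(\mathrm i-\frac{d}{dt}\Big)^lv,\qquad z=\zeta-\sum_{l=0}^{r-1}\beta_l\,y^{(r-1-l)}.
\]
The sum telescopes on differentiation, leaving
\begin{equation}\label{zeq}
\dot z=\mathrm iz+\beta_ry+\bar y .
\end{equation}

\emph{No trajectory is singular.} For fixed $v(\cdot)$ the system is linear, so its variations also obey \eqref{zeq}. Suppose that a trajectory is singular on $[0,T]$. The $\zeta$-component of its final covector is nonzero, since the other variables form chains of integrators. That covector annihilates the final variation produced by any smooth variation $\tilde y$ of $y$ with compact support in $(0,T)$. Thus, for some $c\in\mathbb C\setminus\{0\}$,
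\[
\operatorname{Re}\int_0^Tc\,\mathrm e^{-\mathrm it}\big(\beta_r\tilde y+\overline{\tilde y}\big)\,dt=0\qquad\text{for all such }\tilde y.
\]
This forces $\beta_r=-(\bar c/c)\,\mathrm e^{2\mathrm it}$ almost everywhere. Hence $v=\gamma\,\mathrm e^{2\mathrm it}+P(t)\,\mathrm e^{\mathrm it}$ with $\gamma\ne0$ and $P$ a polynomial. Exponential monomials are linearly independent, so this function is not real on any interval, a contradiction.

\emph{The rank condition fails.} Let $\cK$ be given by $|s|\le1$, $|v^{(l)}|\le1$ for $l<r$, and $|v^{(r)}|\le2$, with all other variables zero. Write $\beta_r=(-1)^r(v^{(r)}+\alpha)$, where $\alpha$ is linear in $v,\dots,v^{(r-1)}$. Some stratum contains a nonempty relatively open subset of the cube $K$ on which $|\alpha|<1/2$, and there $U_S=U$.

On this subset, let $N$ be the kernel of the linearization of $z$. It has codimension two and contains $\operatorname{im}G$. By \eqref{zeq}, the quotient $(N+[F_u,N])/N$ is the image of the real linear map $y\mapsto\beta_ry+\bar y$. If $|\beta_r|=1$, this image is the line $\R\beta_r^{1/2}$. There are two values $v^{(r)}\in[-2,2]$ with $|\beta_r|=1$, and they give different lines. Hence $\bigcap_u(N+[F_u,N])=N$, and $N_k\subset N$ for all $k$ by induction. By Theorem~\ref{th1}, rapid tracking is impossible.
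\end{example}

\begin{example}[No exponential rate at all]
Consider the variant
\[
\dot s=v,\qquad\dot y=\omega,\qquad\dot\zeta=(2+\mathrm i)\zeta+vy+\bar y .
\]
The argument of Example~\ref{sharp} shows that no trajectory is singular. Let the leader keep $y=\zeta=0$ and $|v|\le1$, with no bound on $s$, and write the follower's $\zeta$ as $\zeta_1+\mathrm i\zeta_2$.

The term $vy+\bar y$ is real for $v=1$ and imaginary for $v=-1$. At the start of each short step, let the leader choose $v=1$ if $|\zeta_2|\ge|\zeta_1|$, and $v=-1$ otherwise. If $|e|+|w|=O(\varepsilon)$, the estimate \eqref{step} holds for $\|\zeta\|=\max_j|\zeta_j|$ with $1+h$ in place of $1-c_0h$. Hence, for every $T$, small errors can be amplified by a factor approaching $\exp(T)$. No causal controller satisfies \eqref{exp} for all these leaders, even with $\lambda=0$, although the linearization along each of them is controllable on every interval.
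\end{example}

\section{Conclusion}

For analytic control-affine systems with compact subanalytic leader constraints that are convex in the input, the recursion \eqref{rec} decides whether all references can be tracked locally and arbitrarily fast without knowledge of their future. When they can, the controller needs neither memory nor derivatives of the reference input. Ignorance of the future is a real obstruction, but $\lfloor d/2\rfloor$ input integrators remove it in a system with $d$ velocity constraints. For second order robots with at most three constraints, or with two inputs, only singular references prevent rapid tracking.

The results are local and concern input corrections bounded linearly by the initial error. They do not exclude convergence under non-Lipschitz feedback, for instance towards a parked leader. The function $\Psi$ is obtained by a separation argument, so the gains are not explicit. Estimating their growth with the prescribed rate is a natural next problem.

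\end{document}
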